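# CÓ THỂ MỞ RỘNG NỬA KHÔNG GIAN ĐẾN ĐÂU TRONG PHƯƠNG PHÁP CHIẾU GIẢI BẤT ĐẲNG THỨC BIẾN PHÂN HAI CẤP?

Claude

*Autonomous unpublished manuscript*

**Tóm tắt:** Xét một dạng của phương pháp chiếu mở rộng với hệ số nới lỏng $\gamma$, trong đó các ánh xạ giá chỉ được tính trên tập ràng buộc, hai độ dài bước bằng nhau và dãy trọng số không tăng. Giả sử các ánh xạ giá là Lipschitz và ánh xạ cấp trên đơn điệu mạnh. Nếu ánh xạ cấp dưới đơn điệu thì dãy lặp chấp nhận được hội tụ mạnh về nghiệm với mọi $\gamma\in[0,\infty]$. Nếu ánh xạ này giả đơn điệu và liên tục yếu thì kết luận đúng với $\gamma<1$, nhưng có thể sai với mỗi $\gamma>1$.

# HOW FAR CAN THE HALF-SPACE BE EXTENDED IN THE PROJECTION METHOD FOR BILEVEL VARIATIONAL INEQUALITIES?

**Abstract:** The extended projection method enlarges the half-space of the subgradient extragradient method by a slack $\gamma_k\|x^k-y^k\|^2$. Its convergence is known for $\gamma_k$ below a bound smaller than $1/2$. We ask how large the slack may be when the cost maps are evaluated only on the constraint set. We assume Lipschitz cost maps, a solvable lower level and a strongly monotone upper level. We use equal step sizes in the two stages, and a viscosity step with nonincreasing, nonsummable weights $\alpha_k\to0$.

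If the lower-level map is monotone, the feasible iterates converge strongly to the bilevel solution for arbitrary $\gamma_k\in[0,\infty]$. This includes an anchored form of Nesterov's dual extrapolation. If the map is pseudomonotone and weakly continuous, they converge whenever $(1-\gamma_k)/\alpha_k\to+\infty$. For $\alpha_k=(k+2)^{-s}$, $0<s\le1$, a pseudomonotone problem in $\mathbb R^3$ makes them oscillate for every constant $\gamma>1$, and even for $\gamma_k=1+K\alpha_k$ with $K$ large. The value $\gamma=1$ remains open for pseudomonotone maps.

**Keywords:** Bilevel variational inequality, extended half-space, dual extrapolation, monotone, pseudomonotone, strong convergence.

## 1. Introduction

Throughout, $P$ is the projection onto a nonempty closed convex subset $C$ of a real Hilbert space $H$, and $F,G:C\to H$ are cost maps. Write
$$Sol(C,F)=\{x\in C:\ \langle F(x),c-x\rangle\ge0\ \ \forall c\in C\}.\tag{1.1}$$
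The bilevel problem $BVI(C,G,F)$ asks for
$$u\in Sol(C,F)\quad\text{with}\quad\langle G(u),x-u\rangle\ge0\quad\forall x\in Sol(C,F).\tag{1.2}$$

The paper [1] solves (1.2) by projecting onto a half-space that has been moved away from $C$ by an amount controlled by a parameter $\gamma$. Its proof needs $\gamma$ to be small, so that the projection step does not increase the distance to any point of $Sol(C,F)$. We ask how far the half-space can be moved before the method itself fails. The answer separates monotone maps from pseudomonotone ones.

## 2. Research overview

For an $L$-Lipschitz map $F$ and a constant step $\xi$, the iteration of [1] is
$$\begin{aligned}
&y^k=P(x^k-\xi F(x^k)),\\
&H_k=\{w:\langle x^k-\xi F(x^k)-y^k,\,w-y^k\rangle\le\gamma_k\|x^k-y^k\|^2\},\\
&z^k=\Pi_{H_k}(x^k-\nu\xi F(y^k)),\qquad x^{k+1}=z^k-\alpha_k\tau G(z^k).
\end{aligned}\tag{2.1}$$
Its parameter conditions include $2\gamma_k+\xi^2L^2<1$. See also Anh [2] on relaxed projection methods. The same quadratic term and the same restriction occur in the inexact projections of Díaz Millán, Ferreira and Ugon [3].

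The case $\gamma_k=0$, $\nu=1$ gives the subgradient extragradient step of Censor, Gibali and Reich [4], which Kraikaew and Saejung [5] combined with anchoring. Recent extragradient methods for monotone bilevel problems [6,7] come with complexity bounds, but do not involve a slack.

At the other extreme, removing the half-space and evaluating $F$ at $Px^k$ gives Nesterov's dual extrapolation [8], whose classical guarantees concern averaged iterates. Juditsky, Kwon and Moulines [9] studied schemes lying between projected methods and such "lazy" methods. Convergence of the iterates of lazy methods is known in finite dimensions under additional conditions on the problem or the regularizer [10,11], and it can be very slow [12]. These results do not select a solution by an upper-level criterion. We know of no convergence theorem for (1.2) with large slack.

Although $F$ and $G$ are given on $C$, (2.1) evaluates them outside $C$. With large slack these outside values can decide the limit. For example, take
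$$C=\{x\in\mathbb R^2:x_1\le0\},\quad F(x)=(Lx_1,0),\quad G(x)=\begin{pmatrix}2&1\\1&2\end{pmatrix}\big(x-(1,0)\big).$$
If $\gamma_k\ge1-\xi L>0$, then $x^k\equiv(1,0)$, $y^k\equiv0$ is an orbit of (2.1), whereas $u=(0,\frac12)$. We therefore study a version that uses only values on $C$. It costs one more projection per iteration, and we take $\nu=1$.

## 3. Research content

**Definition 3.1.** A map $F:C\to H$ is

(i) *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$, and *$\beta$-strongly monotone* if $0$ can be replaced by $\beta\|x-y\|^2$, with $\beta>0$;

(ii) *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in C$;

(iii) *weakly continuous* if $x^j\rightharpoonup x$ in $C$ implies $F(x^j)\rightharpoonup F(x)$.

We assume:

- **(A1)** $Sol(C,F)\ne\emptyset$.
- **(A2)** $F$ is pseudomonotone and $L$-Lipschitz on $C$.
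- **(A3)** $G$ is $\beta$-strongly monotone and Lipschitz on $C$.

By Minty's lemma for continuous pseudomonotone maps [13],
$$Sol(C,F)=\{x\in C:\langle F(c),x-c\rangle\le0\ \ \forall c\in C\}.$$
This set is closed and convex, so (1.2) has a unique solution $u$.

### 3.1. Algorithm 1

**Initialization.** Choose $x^0\in H$, $\tau>0$, $\gamma_k\in[0,\infty]$, and
$$q:=\xi L\in(0,1),\qquad 1>\alpha_0\ge\alpha_1\ge\cdots\to0,\qquad\sum_k\alpha_k=\infty.\tag{3.1}$$

**Step 1.** Compute $p^k=Px^k$, $\ y^k=P(x^k-\xi F(p^k))$, and $n^k=x^k-\xi F(p^k)-y^k$.

**Step 2.** Let $z^k$ be the projection of $w^k=x^k-\xi F(y^k)$ onto
$$H_k=\{w:\langle n^k,w-y^k\rangle\le\gamma_k\|x^k-y^k\|^2\},$$
where $H_k=H$ if $\gamma_k=\infty$.

**Step 3.** Set $x^{k+1}=(1-\alpha_k)z^k+\alpha_k\big(y^k-\tau G(y^k)\big)$.

Step 3 has the form of Moudafi's viscosity step [14]. For the nearest-solution problem, $\tau G(x)=x-a$, Algorithm 1 is exactly (2.1) with $\nu=1$ and with $F$ extended as $F\circ P$.

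The distance to a solution is no longer a Lyapunov function when $\gamma>1-q^2$. Indeed, let $C=\{(s,t):s\ge0\ge t\}$ and $\xi F(s,t)=(qs+1-q,-\sqrt\gamma)$. Then $0\in Sol(C,F)$, and $x^k=(1,0)$ gives $\|z^k\|^2=q^2+\gamma$. We use instead
$$\Phi_c(x)=\tfrac12\|x-c\|^2-\tfrac12\|x-Px\|^2\qquad(c\in C),$$
which is the Euclidean case of the Fenchel coupling used in [10].

**Lemma 3.1.** Let $c,y\in C$ and $x,e\in H$, and let $n$ belong to the normal cone $N_C(y)$. Then

(i) $\Phi_c(x)=\Phi_y(x)+\frac12\|y-c\|^2+\langle x-y,y-c\rangle$;

(ii) $\Phi_c(x)\ge\frac12\|Px-c\|^2$;

(iii) $\Phi_y(y+n+e)\le\frac12\|e\|^2$.

*Proof.* Expanding squares gives (i), and taking $y=Px$ gives (ii). With $b=P(y+n+e)$, the left side of (iii) equals $\langle n+e,b-y\rangle-\frac12\|b-y\|^2$, and $\langle n,b-y\rangle\le0$. ∎

For a real sequence $b=(b_k)$, define its running average by
$$\mathrm{Av}_0(b)=0,\qquad \mathrm{Av}_{k+1}(b)=(1-\alpha_k)\mathrm{Av}_k(b)+\alpha_kb_k.$$
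It is linear and order-preserving in $b$.

**Lemma 3.2.** (i) Let $0<\sigma\le1$. If $s_{k+1}\le(1-\sigma\alpha_k)s_k+\sigma\alpha_kb_k$ for large $k$, then $\limsup s_k\le\limsup b_k$. If $\sigma=1$, then also $\limsup(s_k-\mathrm{Av}_k(b))\le0$.

(ii) If $B_k\ge0$ and $B_{k+1}\le(1-\alpha_k)B_k-b_k$ for large $k$, then $\limsup\mathrm{Av}_k(b)\le0$.

*Proof.* Part (i) is standard and follows by iteration, since $\prod(1-\sigma\alpha_k)=0$. For (ii), put $s_k=\alpha_kB_k\ge0$. As $\alpha_{k+1}\le\alpha_k$, we have $s_{k+1}\le(1-\alpha_k)s_k-\alpha_kb_k$, and (i) applies. ∎

The next lemma is essentially known [1,15]. We include a proof that uses $F$ only on $C$.

**Lemma 3.3.** Let $F$ satisfy (A2) and be weakly continuous. If $p_j\in C$, $p_j\rightharpoonup\bar p$ and $p_j-P(p_j-\xi F(p_j))\to0$, then $\bar p\in Sol(C,F)$.

*Proof.* The projection inequality gives $\limsup\langle F(p_j),p_j-c\rangle\le0$ for every $c\in C$. Suppose that $\langle F(\bar p),b-\bar p\rangle<0$ for some $b\in C$.

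Every $c\in(\bar p,b]$ close to $\bar p$ satisfies $\langle F(c),\bar p-c\rangle>0$. By pseudomonotonicity, $\langle F(p_j),p_j-c\rangle\ge0$ for large $j$, so this quantity tends to $0$. Subtracting the relations for two such points $c$ gives $\langle F(p_j),b-\bar p\rangle\to0$. This contradicts weak continuity. ∎

### 3.2. Convergence

**Theorem 3.1.** Assume (A1)–(A3), (3.1), and one of the following:

**(a)** $F$ is monotone, and the $\gamma_k\in[0,\infty]$ are arbitrary;

**(b)** $F$ is weakly continuous, and $(1-\gamma_k)/\alpha_k\to+\infty$.

Then the sequences $\{p^k\}$ and $\{y^k\}$ of Algorithm 1 converge strongly to $u$. If in addition $\limsup\gamma_k<1$, then $x^k\to u$.

**Proof.** Put
$$\delta_k=\|p^k-y^k\|,\quad D_k=\|x^k-p^k\|,\quad g_k=\tau\|G(y^k)\|,\quad b_k=\langle G(u),u-y^k\rangle.$$
The letter $M$ denotes constants independent of $k$, which may change from line to line. We first prove two lemmas that need neither (a) nor (b).

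**Lemma 3.4.** For every $c\in C$,
$$\begin{aligned}\Phi_c(x^{k+1})\le{}&(1-\alpha_k)\Big[\Phi_c(x^k)-\xi\langle F(y^k),y^k-c\rangle-\tfrac{1-q}2\delta_k^2\Big]\\&+\alpha_k\Big[\tfrac12\|y^k-c\|^2-\tau\langle G(y^k),y^k-c\rangle\Big]+\frac{\alpha_k^2g_k^2}{2(1-q)}.\end{aligned}\tag{3.2}$$
Moreover,
$$\|p^{k+1}-p^k\|\le2\delta_k+\alpha_kg_k,\tag{3.3}$$
$$D_{k+1}\le\sqrt{\gamma_k}\,D_k+2\delta_k+\alpha_kg_k\qquad\text{if }\gamma_k\le1.\tag{3.4}$$

*Proof.* Drop the index $k$ and write $x^+=x^{k+1}$. Let $e=\xi F(p)-\xi F(y)$. Then $\|e\|\le q\delta$, $n\in N_C(y)$, $w-y=n+e$, and $z=w-tn$ for some $t\ge0$.

We claim that $z-y=sn+e'$ with $s\ge0$ and $\|e'\|\le\|e\|$. This is clear if $z=w$. Otherwise $\langle n,z-y\rangle=\gamma\|x-y\|^2\ge0$, and $z-y$ and $e$ have the same component orthogonal to $n$. We take that component as $e'$.

Since $x^+-y=(1-\alpha)(z-y)-\alpha\tau G(y)$, Lemma 3.1(iii) gives
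$$\Phi_y(x^+)\le\tfrac12\big((1-\alpha)q\delta+\alpha g\big)^2\le\tfrac12(1-\alpha)q\delta^2+\frac{\alpha^2g^2}{2(1-q)}.\tag{3.5}$$
The first inequality and Lemma 3.1(ii) yield (3.3). By Lemma 3.1(i),
$$\begin{aligned}\Phi_c(x^+)-(1-\alpha)\Phi_c(x)={}&\Phi_y(x^+)-(1-\alpha)\Phi_y(x)+\tfrac\alpha2\|y-c\|^2\\&-\big\langle(1-\alpha)(\xi F(y)+tn)+\alpha\tau G(y),\,y-c\big\rangle.\end{aligned}$$
Now (3.2) follows from (3.5), $\Phi_y(x)\ge\delta^2/2$ and $\langle n,y-c\rangle\ge0$.

Finally, let $\gamma\le1$. As $y\in H_k$,
$$\|z-y\|^2\le\langle w-y,z-y\rangle\le\gamma\|x-y\|^2+\|e\|\,\|z-y\|.$$
Hence $\|z-y\|\le\sqrt\gamma(D+\delta)+\delta$. Together with $D_{k+1}\le\|x^+-y\|$, this proves (3.4). ∎

**Lemma 3.5.** The sequences $\{p^k\}$, $\{y^k\}$ and $\{\mathrm{Av}_k(E)\}$ are bounded, where $E_k=(\delta_k+\alpha_k)^2/\alpha_k$. If
$$\limsup\mathrm{Av}_k(b)\le0,\tag{3.6}$$
then $p^k\to u$ and $y^k\to u$.

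*Proof.* Let $\phi_k=\Phi_u(x^k)$, $s_k=\|y^k-u\|$, $\sigma=\min\{\tau\beta/2,1/4\}$ and $\kappa=(1-q)/4$. We apply (3.2) with $c=u$. Pseudomonotonicity gives $\langle F(y^k),y^k-u\rangle\ge0$. By (A3) and Lemma 3.1(ii),
$$\tau\langle G(y^k),y^k-u\rangle\ge2\sigma s_k^2-\tau b_k,\qquad g_k^2\le M(1+s_k^2),$$
$$\tfrac12(1-2\sigma)s_k^2\le\tfrac12(1-2\sigma)\big(\sqrt{2\phi_k}+\delta_k\big)^2\le(1-\sigma)\phi_k+\delta_k^2/\sigma.$$
Since $\alpha_k\to0$, we obtain for large $k$
$$\phi_{k+1}\le(1-\sigma\alpha_k)\phi_k-\kappa\delta_k^2+\alpha_k\big(\tau b_k-\tfrac\sigma2s_k^2\big)+M\alpha_k^2.\tag{3.7}$$
The last parenthesis is bounded above, because $b_k\le\|G(u)\|s_k$. Thus $\phi_k$ is bounded, and then (3.7) bounds $\delta_k$. So $p^k$ and $y^k$ are bounded.

Inequality (3.7) now also gives $\phi_{k+1}\le(1-\alpha_k)\phi_k+\alpha_k(M-\kappa\delta_k^2/\alpha_k)$. By Lemma 3.2(i), the averages of $\delta_k^2/\alpha_k$ are bounded. Hence so are those of $E_k$.

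Assume (3.6), and put $W_k=\phi_k-\tau\mathrm{Av}_k(b)$. By (3.7),
$$W_{k+1}\le(1-\sigma\alpha_k)W_k+\alpha_k\big[(1-\sigma)\tau\mathrm{Av}_k(b)+M\alpha_k\big].$$
Therefore $\limsup W_k\le0$, and $\phi_k\to0$. This gives $p^k\to u$, and (3.7) gives $\delta_k\to0$. ∎

It remains to verify (3.6).

**Case 1: assumption (a).** We use an ergodic argument in the manner of Bruck [16]. Fix $c\in C$. By monotonicity, boundedness of $y^k$, and (3.2),
$$\Phi_c(x^{k+1})\le(1-\alpha_k)\Phi_c(x^k)-\xi\langle F(c),y^k-c\rangle+M\alpha_k.$$
Define $\bar y^0=u$ and $\bar y^{k+1}=(1-\alpha_k)\bar y^k+\alpha_ky^k$. This is a bounded sequence in $C$. For each continuous affine function $\ell$, we have $\mathrm{Av}_k(\ell(y))-\ell(\bar y^k)\to0$. Lemma 3.2(ii) therefore gives
$$\limsup\langle F(c),\bar y^k-c\rangle\le0.$$
By Minty's lemma, every weak cluster point of $\bar y^k$ lies in $Sol(C,F)$. Then (1.2) gives $\limsup\langle G(u),u-\bar y^k\rangle\le0$, which is (3.6).

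**Case 2: assumption (b).** We first show that
$$\alpha_kD_k^2\to0.\tag{3.8}$$
Fix $\omega\ge1$. For large $k$ we have $\sqrt{\gamma_k}\le1-\omega\alpha_k$. By (3.4) and convexity of the square,
$$D_{k+1}^2\le(1-\omega\alpha_k)D_k^2+ME_k/\omega,$$
with $M$ independent of $\omega$. Hence
$$\alpha_{k+1}D_{k+1}^2\le(1-\alpha_k)\alpha_kD_k^2+\alpha_kME_k/\omega.$$
Lemmas 3.2 and 3.5 give $\limsup\alpha_kD_k^2\le M/\omega$. Letting $\omega\to\infty$ proves (3.8).

Put $\Delta_k=(1+D_k)(\delta_k+\alpha_k)$. For every $\eta>0$, we have $\Delta_k\le\eta E_k+\alpha_k(1+D_k)^2/\eta$. By (3.8) and Lemma 3.5,
$$\mathrm{Av}_k(\Delta)\to0.\tag{3.9}$$

We now apply (3.2) with a moving point $c$. Let
$$c^k=P(p^k-\xi F(p^k)),\qquad r_k=\|p^k-c^k\|,\qquad B_k=\Phi_{c^k}(x^k)\ge0.$$
The points $c^k$ are bounded, and $\xi\langle F(p^k),p^k-c^k\rangle\ge r_k^2$. Hence $\xi\langle F(y^k),y^k-c^k\rangle\ge r_k^2-M\delta_k$, and
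$$\Phi_{c^k}(x^{k+1})\le(1-\alpha_k)B_k-r_k^2+M(\delta_k+\alpha_k).$$
Also $\|c^{k+1}-c^k\|\le2\|p^{k+1}-p^k\|$. By (3.3) and (3.4), for large $k$,
$$B_{k+1}-\Phi_{c^k}(x^{k+1})=\Big\langle x^{k+1}-\tfrac{c^k+c^{k+1}}2,\,c^k-c^{k+1}\Big\rangle\le M\Delta_k.$$
Thus $B_{k+1}\le(1-\alpha_k)B_k-r_k^2+M\Delta_k$. Lemma 3.2(ii) and (3.9) give $\mathrm{Av}_k(r^2)\to0$.

For each $\eta>0$ there is $M_\eta$ such that
$$\langle G(u),u-p^k\rangle\le\eta+M_\eta r_k^2\qquad\text{for all }k.$$
Otherwise there would be indices along which $r_k\to0$ while the left side exceeds $\eta$. A weak cluster point would then contradict Lemma 3.3 and (1.2). Consequently $b_k\le\eta+M_\eta r_k^2+\|G(u)\|\Delta_k$. Averaging and letting $\eta\to0$ proves (3.6).

In both cases Lemma 3.5 gives $p^k,y^k\to u$. If $\limsup\gamma_k<1$, then (3.4) gives $D_k\to0$, so $x^k\to u$. ∎

### 3.3. Failure beyond the threshold

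**Theorem 3.2.** Assume (3.1), and suppose that for some $\mu>0$,
$$1/\alpha_{k+1}-1/\alpha_k\le\mu\qquad\text{for all }k.$$
This holds, for example, for $\alpha_k=(k+2)^{-s}$ with $0<s\le1$. There are $K>0$ and a problem in $\mathbb R^3$ satisfying (A1)–(A3), with $\tau G(y)=y-a$, that have the following property.

If $\gamma_k>1$ for all $k$ and $\gamma_k\ge1+K\alpha_k$ for all large $k$, then for some $x^0$ the first coordinate of $y^k$ is at least $1/3$ infinitely often and at most $-1/2$ infinitely often.

**Proof.** We first construct a planar orbit for $\gamma_k=\infty$. It behaves like a bouncing ball that regains in each flight what it loses in each bounce.

Let $S=\mathbb R\times[0,2]$ and $\Lambda=160\exp(2\mu)$. Choose a smooth $\psi:\mathbb R\to[1,\Lambda]$ with $\psi=1$ on $(-\infty,0]$ and $\psi=\Lambda$ on $[\frac14,\infty)$. The map
$$V(s,t)=\psi(s)(-t,s)$$
is a monotone map multiplied by a positive function, so it is pseudomonotone. It is Lipschitz on $S$, with some constant $\ell$. Take
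$$C=S,\qquad\xi F=\varepsilon V,\qquad\tau G(y)=y-(-1,0),\qquad\varepsilon=4/N,$$
where the integer $N>4$ is large enough that $\varepsilon\ell\le q$. It will be increased once more below. Then $Sol(S,F)=[0,\infty)\times\{0\}$ and $u=0$.

Write $x^k=(v_k,-h_k)$ and $U_k=1+v_k$. Call $k_0$ a *launch* if $v_{k_0}\ge1/3$ and $h_{k_0}\ge0$.

*Flight.* Start at a launch $k_0$. As long as $h_k+\varepsilon\psi(v_k)v_k\ge0$, we have $y^k=p^k=(v_k,0)$ and
$$U_{k+1}=(1-\alpha_k)U_k,\qquad\frac{h_{k+1}}{U_{k+1}}=\frac{h_k}{U_k}+\varepsilon\frac{\psi(v_k)v_k}{U_k}\ge0.$$
This cannot last forever, since then $U_k\to0$ and $h_k/U_k\to-\infty$. Let $m$ be the first index at which the condition fails. Then $-1<v_m<0$, $0\le h_m<\varepsilon$, and
$$\sum_{k=k_0}^m\frac{\psi(v_k)v_k}{U_k}<0.\tag{3.10}$$

We claim that $v_m\le-1/2$. Suppose instead that $U_m>1/2$, and let $i$ be the last index of the flight with $U_i\ge4/3$. For $0\le j\le1/(16\alpha_i)$, the flight continues and
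$$U_{i+j}\ge\tfrac43(1-j\alpha_i)\ge\tfrac54.$$
Each of these indices contributes at least $\Lambda/5$ to (3.10). The positive terms therefore total at least $\Lambda/(80\alpha_i)$.

The negative terms have indices in $(i,m]$, and each exceeds $-1$. Since $U_{i+1}/U_m<8/3$, we have $\sum_{k=i}^{m-1}\alpha_k<1+\log(8/3)<2$. The inequality $\alpha_k/\alpha_{k+1}\le1+\mu\alpha_k$ then gives $\alpha_k\ge\alpha_i\exp(-2\mu)$ for $i\le k\le m$. Hence
$$m-i\le2\exp(2\mu)/\alpha_i=\Lambda/(80\alpha_i).$$
This contradicts (3.10) and proves the claim. Note that $y^m$ has first coordinate $v_m$.

*Bounce.* Consider the differential equation $X'=-V(PX)$ with $X(0)=(v_m,0)$. Its right side is globally $\ell$-Lipschitz. The solution runs clockwise along the upper half-circle of radius $|v_m|\in[\frac12,1)$, with angular speed at least $1$. It reaches $(|v_m|,0)$ by time $\pi$, and then moves straight down with speed at least $1/2$. Thus
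$$X_1(4)\ge\tfrac12,\qquad X_2(4)<-\tfrac25.$$

Suppose that $\alpha_m\le\varepsilon^2$. Using $\|V(Px)\|\le\ell\|x\|$ and $\|y^k-p^k\|\le\varepsilon\ell\|x^k\|$, we get for $k\ge m$
$$\|x^{k+1}-x^k+\varepsilon V(Px^k)\|\le\varepsilon^2\big(1+(3+\ell^2)\|x^k\|\big).$$
So the iteration is Euler's scheme with step $\varepsilon$, a local perturbation of order $\varepsilon^2$, and initial error less than $\varepsilon$. The discrete Gronwall inequality gives $\|x^{m+N}-X(4)\|\le M_0\varepsilon$, where $M_0$ depends only on $\ell$. Fix $N$ so that $M_0\varepsilon\le1/6$. Then $m+N$ is again a launch.

Take $x^0=(v_0,0)$, with $v_0\ge1$ so large that the first flight lasts until $\alpha_k\le\varepsilon^2$. Flights and bounces then alternate forever, which gives the stated oscillation.

*Finite slack.* By Lemma 3.5, there is $\rho>0$ such that $\varepsilon\|V\|\le\rho$ at all points $p^k,y^k$ of this orbit. In $\mathbb R^3$ take
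$$C=S\times\{0\},\qquad\xi F(s,t,0)=(\varepsilon V(s,t),\rho),\qquad a=(-1,0,0).$$
The last component of $F$ is orthogonal to $C-C$, so (A1)–(A3) still hold.

Start at $x^0=(v_0,0,-R)$. As long as $z^k=w^k$, the first two coordinates follow the planar orbit. The third is $-R_k$, where $R_0=R$ and $R_{k+1}=(1-\alpha_k)(R_k+\rho)$.

Let $\theta=(1-\alpha_0)/(1+\mu)$ and $R\ge\theta\rho/\alpha_0$. Then $R_k\ge\theta\rho/\alpha_k$ by induction, because
$$R_{k+1}\ge\theta\rho/\alpha_k+\rho(1-\alpha_k-\theta)\ge\theta\rho(1/\alpha_k+\mu).$$
We have $\|x^k-y^k\|\ge R_k$, and $\|\xi F\|\le2\rho$ at $p^k$ and $y^k$. Therefore
$$\langle n^k,w^k-y^k\rangle\le(1+2\rho/R_k)^2\|x^k-y^k\|^2.$$
With $K=8/\theta^2$, the factor on the right is at most $1+K\alpha_k$, hence at most $\gamma_k$ for large $k$. For the finitely many other $k$, it is at most $\gamma_k$ once $R$ is large. By induction $z^k=w^k$ for all $k$, which completes the proof. ∎

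The last two results show that Theorem 3.1(a) can fail if either the weights or Step 3 are changed.

**Remark 3.1.** The assumption that $\alpha_k$ is nonincreasing cannot be dropped. In the planar construction take $\psi\equiv1$, so that $F$ is linear and monotone, and start at $(1,0)$. Choose $a_j\downarrow0$ with $a_j\le\varepsilon^2$. During the $j$-th flight and bounce, put $\alpha_k=a_j/160$ at flight indices with $v_k>0$, and $\alpha_k=a_j$ otherwise.

If $v_m>-1/2$, the positive terms of (3.10) total at least $2/a_j$. There are fewer than $2/a_j$ negative terms, each exceeding $-1$, which is a contradiction. So the orbit oscillates as before. Here $\alpha_k\to0$, and $\sum\alpha_k=\infty$ because each flight multiplies $U_k$ by at most $3/8$.

**Proposition 3.1.** Replace Step 3 by $x^{k+1}=z^k-\alpha_k\tau G(y^k)$, and let $\alpha_k=1/(k+2)$. There are a compact convex $C\subset\mathbb R^3$, a constant $F$, and $\tau G(y)=y-a$ such that, for every constant $\gamma\in(1,\infty]$, some orbit has $y^k\not\to u$.

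**Proof.** For $j\ge1$ put $k_j=2^{4^j}$ and $\lambda_j=(\log k_j)/(2k_j)$. Let $Q$ be the closed convex hull of the points $(2^{-j},1,2^{-j}\lambda_j)$. Take
$$C=\operatorname{conv}\big(Q\cup\{(0,-1,0)\}\big),\qquad\xi F\equiv(0,0,1),\qquad a=(2,0,0).$$
Then $Sol(C,F)=\{0\}\times[-1,1]\times\{0\}$ and $u=0$.

Start at $(0,0,-R)$, where $R>0$ and $(1+1/R)^2\le\gamma$. By induction the third coordinate of $x^k$ stays at most $-R$, and $z^k=w^k$. Write $w^k=(A_k,B_k,-T_k)$. Then
$$y^k=Pw^k,\qquad w^{k+1}=w^k-(0,0,1)-\alpha_k(y^k-a).$$
Suppose that $y^k\to0$. Then $A_k\sim2\log k$, $T_k\sim k$, and $B_{5k}-B_k$ is bounded.

As $C$ is bounded, the projection inequality shows that $y^k$ maximizes $\langle w^k,\cdot\rangle$ on $C$ up to a bounded error. Also $y^k$ is a convex combination of $(0,-1,0)$ and a point of $Q$, with weights tending to $1/2$. Hence the value $-B_k$ at $(0,-1,0)$ and the maximum $B_k+Z_k$ over $Q$ differ by a bounded amount, where
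$$Z_k=\sup_{i\ge1}2^{-i}(A_k-\lambda_iT_k).$$
It follows that $Z_k-Z_{5k}$ is bounded.

At $k=k_j$, the term $i=j$ gives $Z_{k_j}\ge(\frac32+o(1))2^{-j}\log k_j$. At $k=5k_j$, the terms with $i\le j$ are negative for large $j$, so $Z_{5k_j}\le(1+o(1))2^{-j}\log k_j$. Since $2^{-j}\log k_j\to\infty$, this is a contradiction. ∎

## 4. Conclusion

For Algorithm 1, under (A1)–(A3) and (3.1), the admissible slack depends on the class of the lower-level map. For monotone maps the half-space may be moved arbitrarily far, or removed, and the feasible iterates still converge strongly to the bilevel solution. For weakly continuous pseudomonotone maps and the usual power weights, the threshold is $\gamma=1$ for every step $\xi<1/L$. Convergence holds when $(1-\gamma_k)/\alpha_k\to+\infty$ and can fail when $\gamma_k=1+K\alpha_k$.

We have not decided the pseudomonotone case in the remaining window, which contains $\gamma_k\equiv1$. Nor have we treated the relaxed second step $\nu<1$ of [1].
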